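\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\artanh}{artanh}

\title{Universal bounds on switching times for Moran dynamics with mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Moran process for a game with any number of strategies and
arbitrary positive payoff and mutation matrices, held fixed as the population
size $N$ grows. We attach to each model a selection strength $w$ and an
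effective mutation probability $\mu$, and compare it with the symmetric
two-strategy coordination game that has the same parameters. If
$\mu\ge(1-e^{-w})/4$, the deterministic limit has a globally attracting
equilibrium. This threshold is sharp, and strictly above it the two-strategy
game has, to leading order, the longest mixing time. Below the threshold, the
exponential growth rate of the mixing time is at most twice the two-strategy
WKB barrier. When $\mu\ge\min\{1/7,\,w(e^w-1)/4\}$ it is at most the barrier
itself, which is optimal. In particular, every such model mixes within
$4^{N+o(N)}$ steps. For Wright--Fisher dynamics, the two-strategy game has the
largest exponent everywhere below the threshold.
\end{abstract}

\section{Introduction}

Selection can hold a population in any one of several stable states. Mutation
draws these states together, and random drift carries a finite population from
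one to another. Two basic questions follow: how much mutation removes the
multiplicity of stable states, and how long does switching take when the
multiplicity remains? The second question decides whether the invariant
distribution, on which predictions of equilibrium selection rest~\cite{FNTI},
is ever observed.

For two strategies the Moran process is a birth--death chain, and both
questions have explicit answers. Black, Traulsen and Galla~\cite{BTG} computed
mixing times for a related chain by the WKB method. DeVille and
Galiardi~\cite{DG} analyzed the bifurcations through which mutation merges two
evolutionarily stable strategies, and expressed the switching times through an
explicit quasipotential.

With more strategies these tools are lost. Global stability of
selection--mutation equations was studied by Moran~\cite{Moran} and
Kingman~\cite{Kingman}, but in general there can be limit
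cycles~\cite{Hofbauer}, and the finite chain is typically not reversible (see
e.g.~\cite{BA}). Large deviation theory~\cite{FW,SS} identifies the exponent of
a switching time as the value of a control problem, which is seldom solvable.
Sharp formulas for non-reversible diffusions, such as the recent one of
Nectoux~\cite{Nectoux}, take the quasipotential as given. For Wright--Fisher
type chains, rapid mixing is known under a coupling condition for constant
fitnesses~\cite{DSV}, and rapid or slow mixing is known under hypotheses on the
phase portrait~\cite{PSV,PV}. We know of no earlier bound on the switching
exponent that holds uniformly over all games.

Here we show that the two-strategy computation controls every game. We measure
the payoff and mutation matrices by their largest cross ratios, and compare an
arbitrary model with the symmetric case of~\cite{DG} having the same cross
ratios. The bifurcation point of that model turns out to be the exact threshold
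for multistability in the whole class. Above the threshold it is the slowest
model in the class to mix, to leading order. Below the threshold its WKB barrier
is the exact worst-case exponent in an explicit range of parameters, and is
within a factor of two of the worst case everywhere. For weak selection $w$, the
threshold is near $\mu=w/4$ and the exact range extends down to about
$\mu=w^2/4$. The bounds do not depend on the number of strategies, and they need
no assumption on the attractors.

The deterministic part is a short consequence of Birkhoff's contraction
principle for Hilbert's projective metric~\cite{Birkhoff}, in the sharp form of
Cohen and Fausti~\cite{CF}. The main work is the comparison of
quasipotentials. We steer two populations toward each other, each on its own
clock, and bound what each must pay to reduce their projective distance.
Doubling the variables in this way is borrowed from viscosity
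solutions~\cite{CIL} and from two-point comparisons with one-dimensional
models~\cite{AC}. Writing two distributions with bounded likelihood ratio as
mixtures of the same two components is familiar from differential
privacy~\cite{KOV}.

\section{Model}

\subsection{Definition}

There are $N$ individuals and $n\ge2$ strategies. The payoff matrix $A$ and the
stochastic mutation matrix $Q$ are $n\times n$, have strictly positive entries,
and do not depend on $N$. The state is the vector $x$ of frequencies, a point of
the lattice $\Delta_N$ in the probability simplex $\Delta$. In each step a
parent is drawn with probability proportional to its fitness $(Ax)_i$. Its
offspring has type $j$ with probability $Q_{ij}$, and replaces an independent,
uniformly chosen individual. The newborn type therefore has law
\begin{equation}
F_j(x)=\frac{\sum_i x_i(Ax)_iQ_{ij}}{x\cdot Ax}\ \ge\ \kappa:=\min_{i,k}Q_{ik},
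\end{equation}
and the dying type has law $x$. With $N$ steps per unit time, the limit
$N\to\infty$ is
\begin{equation}\label{eq:ode}
\dot x=F(x)-x.
\end{equation}

Let $P$ be the transition matrix, $\pi$ its invariant distribution, and
$\|\cdot\|$ the total variation distance. The mixing time is
\[
\tm=\min\{k:\ \max_x\|P^k(x,\cdot)-\pi\|\le1/4\}.
\]
It bounds switching times as follows. A set with $\pi$-mass at most $1/2$ is left
within $\tm$ steps with probability at least $1/4$. Hence \emph{all basins of
attraction, except possibly one, have mean exit time at most $4\tm$ from every
starting point.}

\subsection{Parameter regimes}

For a positive matrix $M$ put
\[
D(M)=\frac12\log\max_{i,j,k,l}\frac{M_{ik}M_{jl}}{M_{il}M_{jk}} .
\]
For $0<w<\infty$ and $0<\mu<1/2$, let $\G(w,\mu)$ be the class of all models
$(A,Q)$, with any number of strategies, such that
\[
D(A)\le w,\qquad D(Q)\le\log\frac{1-\mu}{\mu}.
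\]
Every model lies in some such class. The first condition holds if all payoffs
are in $[1,e^w]$. It is unaffected by rescaling the rows of $A$, so it restricts
only the frequency dependence of fitness. The \emph{reference model} of the
class is
\[
A^\circ=\begin{bmatrix}e^w&1\\1&e^w\end{bmatrix},\qquad
Q^\circ=\begin{bmatrix}1-\mu&\mu\\\mu&1-\mu\end{bmatrix},
\]
which is Case 1.3 of~\cite{DG}.

Write $\sigma(t)=1/(1+e^{-t})$, $\logit=\sigma^{-1}$, and
$S(t)=\sigma'(t)=\sigma(t)\sigma(-t)$. Put $\alpha=\tanh(w/2)$ and
$\theta=(1-2\mu)(1+\alpha)$, and define an increasing odd function $\gamma$ by
\begin{equation}\label{eq:gamma}
\tanh\frac{\gamma(\eps)}2=f\Big(\tanh\frac\eps2\Big),\qquad
f(z)=\frac{\theta z}{1+\alpha z^2}.
\end{equation}
In the reference model $F_1-F_2=f(x_1-x_2)$, or equivalently
$\logit F_1=\gamma(\logit x_1)$. There are two cases, separated by
\[
\mu_c(w)=\frac{1-e^{-w}}4 .
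\]
\begin{itemize}
\item Case 1: $\mu\ge\mu_c$, that is, $\theta\le1$. Then $\gamma(\eps)<\eps$ for
all $\eps>0$.
\item Case 2: $\mu<\mu_c$, that is, $\theta>1$. Then $\gamma$ has one positive
fixed point $\eps_*$, which attracts $(0,\infty]$, and
$\gamma'(\eps_*)=(2-\theta)/\theta\in(0,1)$.
\end{itemize}
Finally, let $\delta(\eps)=\max\{\gamma(\eps)-\eps,0\}$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\int_0^\infty\delta(\eps)S(\eps)\,d\eps,\qquad
\err=\int_0^\infty\delta(\eps)S(\eps)\,
\mathbf 1\{\delta(\eps)\ge\sigma(-\eps)\}\,d\eps .
\end{equation}
In the notation of~\cite{DG}, $\mu_c$ is the bifurcation value $\mu_1$ of the
reference model, and in Case 2, $\Lambda$ is its WKB barrier
$\Psi(x_0)-\Psi(x_-)$.

\subsection{Main results}

\begin{theorem}\label{thm:merge}
\begin{enumerate}[(a)]
\item If $\mu\ge\mu_c(w)$, then for every model in $\G(w,\mu)$,
equation~\eqref{eq:ode} has a unique equilibrium, which attracts $\Delta$
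uniformly.
\item If $\mu<\mu_c(w)$ and $Q$ is any positive mutation matrix with
$Q_{11}Q_{22}/(Q_{12}Q_{21})=(1-\mu)^2/\mu^2$, then there is a positive $A$ with
$D(A)=w$ for which~\eqref{eq:ode} has at least two asymptotically stable
equilibria.
\item If $\mu>\mu_c(w)$, then every model in $\G(w,\mu)$ satisfies
\[
\limsup_{N\to\infty}\frac{\tm}{N\log N}\le\frac1{2(1-\theta)},
\]
and for the reference model the ratio converges to the right-hand side.
\end{enumerate}
\end{theorem}

For example, suppose that an offspring mutates with probability $u\in(0,1-1/n)$
to a uniformly chosen other strategy. By (a) and (b), every positive
$n$-strategy game has a globally attracting equilibrium if and only if
$u\ge(n-1)/(n+2)$.

\begin{theorem}\label{thm:main}
Every model in $\G(w,\mu)$ satisfies
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\frac1N\log\tm\le\Lambda+\err ,
\end{equation}
and for the reference model $N^{-1}\log\tm\to\Lambda$. One has
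$\Lambda\le\log2$ and $\err\le\min\{\Lambda,w^2\}$. If
\begin{equation}\label{eq:range}
\mu\ge\min\Big\{\frac17,\ \frac{w(e^w-1)}4\Big\},
\end{equation}
then $\err=0$, so the reference model has the largest exponent in $\G(w,\mu)$.
\end{theorem}

In the Wright--Fisher version of the model, one step replaces the whole
population by $N$ independent samples from $F(x)$. Write $\KL$ for relative
entropy, and $\kl(s|t)$ for its value on Bernoulli laws with means $s$ and $t$.
In Case 2 let
\[
\Lambda_{\rm WF}=\inf\sum_{k=0}^{m-1}
\kl\big(\sigma(\eps_{k+1})\,\big|\,\sigma(\gamma(\eps_k))\big),
\]
the infimum being over finite nonnegative sequences with $\eps_0=\eps_*$ and
$\eps_m=0$.

\begin{theorem}\label{thm:wf}
Let $\mu<\mu_c(w)$. For Wright--Fisher dynamics, every model in $\G(w,\mu)$
satisfies $\limsup N^{-1}\log\tm\le\Lambda_{\rm WF}$, and for the reference
model $N^{-1}\log\tm\to\Lambda_{\rm WF}$.
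\end{theorem}

\section{Deterministic Bifurcation Analysis}

For nonzero nonnegative vectors $x,y$ let
\[
\rho(x,y)=\inf\{\eps\ge0:\ x_iy_j\le e^{2\eps}x_jy_i\text{ for all }i,j\}
\in[0,\infty].
\]
This is half of Hilbert's projective distance. It is lower semicontinuous on
$\Delta^2$, continuous in the interior, and finite exactly when $x$ and $y$ have
the same support. Its balls are convex. For every positive matrix $M$,
\cite[Theorem 2.6]{CF} gives
\[
\tanh\frac{\rho(Mx,My)}2\le\tanh\frac{D(M)}2\,\tanh\frac{\rho(x,y)}2 .
\]
Apply this to $A$ and to $Q^{T}$, and note that $\rho$ is subadditive under
coordinatewise products. The addition formula for $\tanh$ then shows that every
model in $\G(w,\mu)$ satisfies
\begin{equation}\label{eq:modulus}
\rho(F(x),F(y))\le\gamma(\rho(x,y)).
\end{equation}

\subsection{Case 1: $\mu\ge\mu_c$}

\begin{proof}[Proof of Theorem~\ref{thm:merge}(a)]
By Brouwer's theorem $F$ has a fixed point $x^*$, necessarily interior.
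Solutions of~\eqref{eq:ode} satisfy
\[
x(t)=e^{-(t-t_0)}x(t_0)+\int_{t_0}^te^{-(t-s)}F(x(s))\,ds .
\]
In particular $x_i(t)\ge\kappa(1-e^{-t})$, so
$L=\limsup_{t\to\infty}\sup_{x(0)}\rho(x(t),x^*)$ is finite. Let $L'>L$. For
large $t_0$, \eqref{eq:modulus} places every $F(x(s))$ with $s\ge t_0$ in the
closed $\rho$-ball of radius $\gamma(L')$ about $x^*$. This ball is convex,
compact and interior, and $x(t)$ is within $e^{-(t-t_0)}$ of it in total
variation. Thus $L\le\gamma(L')$. Letting $L'\downarrow L$ gives
$L\le\gamma(L)$, so $L=0$.
\end{proof}

\subsection{Case 2: $\mu<\mu_c$}

\begin{proof}[Proof of Theorem~\ref{thm:merge}(b)]
Since the cross ratios agree, there are $r_i,c_j>0$ with
$Q_{ij}=r_iQ^\circ_{ij}c_j$ for $i,j\le2$. Extend $A^\circ$ to an $n\times n$
matrix by entries equal to $1$. For $i\le2$, divide row $i$ by $r_ic_i$ and
column $i$ by $c_i$. Multiply every other row and column by $\eta$. For $\eta>0$
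the resulting matrix $A$ is positive and $D(A)=w$.

At $\eta=0$, the map $F$ depends on an interior point $x$ only through
$\xi(x)=\log(x_1c_2/(x_2c_1))$, and $\xi(F(x))=\gamma(\xi(x))$. So $F$ has two
interior fixed points, with $\xi=\pm\eps_*$. At each of them $DF$ has rank one
and nonzero eigenvalue $\gamma'(\eps_*)<1$. They are hyperbolic sinks
of~\eqref{eq:ode}, and therefore persist for small $\eta>0$.
\end{proof}

\section{Stochastic Analysis}

We first treat rapid mixing. We then introduce the quasipotential, compare it
with that of the reference model, and convert the comparison into a bound on
$\tm$. Constants may depend on the model but not on $N$.

\subsection{Mixing above the threshold}

The constant in Theorem~\ref{thm:merge}(c) has the same form as for the
high-temperature Curie--Weiss model~\cite{LLP}.

\begin{proof}[Proof of Theorem~\ref{thm:merge}(c)]
Linearizing~\eqref{eq:modulus} at $x^*$ shows that $DF(x^*)$ has operator norm
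at most $\theta$ for the norm $\max_iv_i/x_i^*-\min_iv_i/x_i^*$ on the tangent
space. So its spectral radius is at most $\theta$. Fix $c>1/(2(1-\theta))$, and
choose $\theta<\theta_1<\theta_2<1$ with $2c(1-\theta_2)>1$. There is a
Euclidean norm $|\cdot|$ for which $F$ is $\theta_1$-Lipschitz on a closed
interior ball $\mathcal B$ about $x^*$.

On a bounded time interval, the chain stays within any fixed distance of the
solution of~\eqref{eq:ode} outside an event of exponentially small probability,
uniformly in the initial state~\cite[Lemma 1]{BW}. By part (a) and the Markov
property, there is therefore a $T$ such that the chain lies in $\mathcal B$ at
all steps in $[TN,N^2]$ with probability $1-o(1)$.

Run two copies $X,Y$, coupling their birth types maximally and, independently,
their death types maximally. The difference $Z=X-Y$ changes in a step with
probability $O(|Z|)$. While both copies are in $\mathcal B$,
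\[
\E\big[|Z_{k+1}|^2\,\big|\,X_k,Y_k\big]
\le\Big(1-\frac{2(1-\theta_1)}N\Big)|Z_k|^2+\frac{C|Z_k|}{N^2}
\le\Big(1-\frac{2(1-\theta_2)}N\Big)|Z_k|^2+\frac{C'}{N^3}.
\]
Hence, for some $\eta\in(0,1/2)$, after $TN+cN\log N$ steps the copies are with
probability $1-o(1)$ at points $x,y\in\mathcal B$ with $|x-y|\le N^{-1/2-\eta}$.

We claim that $\|P^k(x,\cdot)-P^k(y,\cdot)\|=o(1)$ uniformly for such points,
where $k=\lfloor c'N\rfloor$ and $c'$ is half the smallest coordinate on
$\mathcal B$. This gives the upper bound. Let $X$ be the chain from $x$. Let
$\tilde Y$ start at $y$ and copy the birth and death types of $X$, with one
exception. While $\tilde Y\ne X$, select $i,j$ with $\tilde Y_i>X_i$ and
$\tilde Y_j<X_j$, and replace a birth of type $i$ by one of type $j$ with
probability $\xi=N^{-1/2-\eta/2}$. Each step removes one of the
$O(N^{1/2-\eta})$ discrepancies with probability at least $\kappa\xi$, so
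$\tilde Y_k=X_k$ with probability $1-o(1)$. Given the joint past, the law of the
next birth and death types of $\tilde Y$ is within $O(\xi)$ of
$F(\tilde Y)\otimes\tilde Y$, whose entries are at least $\kappa c'$. By
convexity and the chain rule, the path of $\tilde Y$ has relative entropy
$O(N\xi^2)=o(1)$ with respect to the chain from $y$. Pinsker's inequality proves
the claim.

For the reference model, start $M=x_1-x_2$ at $1$. Let $z_0=1$ and
$z_{k+1}=z_k+(f(z_k)-z_k)/N$, the recursion obeyed by $M$ in conditional mean.
Since $0\le f'\le\theta$, this map is a contraction with factor
$1-(1-\theta)/N$, so $\E(M_k-z_k)^2=O(1/N)$ uniformly in $k$. Also
$z_k\le e^{-(1-\theta)k/N}$ and $z_{k+1}\ge z_k(1-(1-\theta+z_k^2)/N)$. Thus
$z_k$ is of exact order $e^{-(1-\theta)k/N}$ for $k=O(N\log N)$. If
$2c(1-\theta)<1$, then $M>0$ at step $\lfloor cN\log N\rfloor$ with probability
$1-o(1)$, whereas $\pi(M>0)\le1/2$ by symmetry.
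\end{proof}

\subsection{The quasipotential}

For $x\in\Delta$ let $x^N$ be a nearest point of $\Delta_N$. Define
\[
V(x,z)=\inf_{T>0}\ \limsup_{N\to\infty}\ -\frac1N\log\max_{0\le k\le TN}P^k(x^N,z^N).
\]
This is nonnegative, vanishes for $x=z$, and obeys the triangle inequality by
the Markov property. Put $\varpi(r)=r\log(e/(\kappa r))$, with $\varpi(0)=0$.

\begin{lemma}\label{lem:cost}
\begin{enumerate}[(a)]
\item If $x,z\in\Delta_N$ and $r=\|x-z\|$, then
$P^{rN}(x,z)\ge e^{-N\varpi(r)}$. Consequently $V(x,z)\le\varpi(\|x-z\|)$, and
$V$ is continuous on $\Delta^2$.
\item Let $x,B,E\in\Delta$, with $E_i=0$ whenever $x_i=0$. As $h\downarrow0$,
\[
V\big(x,\,x+h(B-E)\big)\le h\big[\KL(B|F(x))+\KL(E|x)\big]+O(h^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Mark $rN$ individuals making up the surplus of $x$ over $z$. They are the
next $rN$ to die with probability $(rN)!/N^{rN}\ge(r/e)^{rN}$. Each replacement
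has a prescribed type with probability at least $\kappa$.

(b) For large $N$, in each of the first $\lfloor hN\rfloor$ steps a birth of
type $i$ and a death of type $j$ have probability at least $(1-Ch)F_i(x)x_j$.
Sum over the sequences with prescribed birth and death counts, obtained by
rounding $hNB$ and $hNE$ without enlarging their supports. By Stirling's formula
the total is at least $\exp(-hN[\KL(B|F(x))+\KL(E|x)+O(h)]-o(N))$. All these
sequences end at one point, within $O(1/N)$ of $x+h(B-E)$. Now apply (a).
\end{proof}

\subsection{Comparison of quasipotentials}\label{sec:compare}

The central step is that any two populations can reach a common state, with each
of them paying essentially at most $\Lambda+\err$.

\begin{proposition}\label{prop:meet}
Fix a model in $\G(w,\mu)$, interior points $x^0,y^0\in\Delta$, and $\eta>0$.
There is $z\in\Delta$ with
$\max\{V(x^0,z),V(y^0,z)\}\le\Lambda+\err+\eta$.
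\end{proposition}

We prepare the proof with a decomposition and an inequality. Write $\bar a=1-a$.

\begin{lemma}\label{lem:chord}
If $x,y\in\Delta$ and $\rho(x,y)\le\eps$, with $0<\eps<\infty$, then there are
$u,v\in\Delta$ and $0<a<b<1$ such that
\[
x=au+\bar av,\qquad y=bu+\bar bv,\qquad\logit b-\logit a=2\eps .
\]
\end{lemma}

\begin{proof}
Choose $m<1<M$ with $M/m=e^{2\eps}$ and $mx\le y\le Mx$. Take $a=(1-m)/(M-m)$
and $b=Ma$, so that $\bar b=m\bar a$. Define $u,v$ by $au=(y-mx)/(M-m)$ and
$\bar av=(Mx-y)/(M-m)$.
\end{proof}

Conversely, if $x$ and $y$ are positive combinations of the same nonnegative
vectors, with coefficient ratios in $[m,M]$, then $\rho(x,y)\le\frac12\log(M/m)$.

Now let $\eps>0$, $\delta\ge0$ and $a,b,p,q\in(0,1)$ satisfy
\begin{equation}\label{eq:gaps}
\logit b-\logit a=2\eps,\qquad\logit q-\logit p=2\eps+2\delta .
\end{equation}
For $\lambda_1,\lambda_2>0$ and real $j_1,j_2$, put
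\[
\begin{aligned}
l_1&=\lambda_1a+\lambda_2\bar a,&\qquad B_1&=\lambda_1a/l_1,&\qquad E_1&=a-j_1/l_1,\\
l_2&=\lambda_1b+\lambda_2\bar b,& B_2&=\lambda_1b/l_2,& E_2&=b+j_2/l_2 .
\end{aligned}
\]
We call $(\lambda_1,\lambda_2,j_1,j_2)$ a \emph{control} if $E_1,E_2\in(0,1)$.
Here $l_i$ will be the clock speed of population $i$, and $B_i,E_i$ will
describe its births and deaths. The costs and the progress of a control are
\[
C_1=l_1[\kl(B_1|p)+\kl(E_1|a)],\quad
C_2=l_2[\kl(B_2|q)+\kl(E_2|b)],\quad
J=\frac{j_1}{2a\bar a}+\frac{j_2}{2b\bar b}.
\]
The controls form a convex set and $J$ is linear. The $C_i$ are nonnegative, and
they are convex, being perspectives of convex functions.

\begin{lemma}\label{lem:scalar}
Let $\nu_1,\nu_2>0$ have harmonic mean $\tau S(\eps)$, and suppose that
\begin{equation}\label{eq:dual}
C_1/\nu_1+C_2/\nu_2\ge2J\quad\text{for every control.}
\end{equation}
Then $\tau\le2\delta$. If $\tau\le\sigma(-\eps)$, then $\tau\le\delta$.
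\end{lemma}

The proof is in Appendix~\ref{app:scalar}.

\begin{proof}[Proof of Proposition~\ref{prop:meet}]
The function
$c_*(\eps)=\delta(\eps)S(\eps)\big(1+\mathbf 1\{\delta(\eps)\ge\sigma(-\eps)\}\big)$
on $[0,\infty)$ is bounded and upper semicontinuous, and its integral is
$\Lambda+\err$. So we can choose a continuous $c>c_*$ whose primitive
$W(\eps)=\int_0^\eps c$ satisfies $W(\infty)=\infty$ and
$W(\rho(x^0,y^0))\le\Lambda+\err+\eta$. The function
\begin{equation}\label{eq:double}
\max\{V(x^0,x),V(y^0,y)\}+W(\rho(x,y))
\end{equation}
is lower semicontinuous on $\Delta^2$. Let $(x,y)$ minimize it. Comparison with
$(x^0,y^0)$ shows that the minimum is at most $\Lambda+\err+\eta$, so it is
enough to prove that $x=y$.

Suppose instead that $\eps=\rho(x,y)\in(0,\infty)$, and write
$\delta=\delta(\eps)$. By~\eqref{eq:modulus} and Lemma~\ref{lem:chord},
\[
x=au+\bar av,\quad y=bu+\bar bv,\quad
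F(x)=p\tilde u+\bar p\tilde v,\quad F(y)=q\tilde u+\bar q\tilde v,
\]
where~\eqref{eq:gaps} holds. Fix a control. Run population $i$ for time $hl_i$
with birth law $B_i\tilde u+\bar B_i\tilde v$ and death law $E_iu+\bar E_iv$. The
endpoints are
\begin{align*}
x_h&=(a-hl_1a+hj_1)\,u+(\bar a-hl_1\bar a-hj_1)\,v
      +h\lambda_1a\,\tilde u+h\lambda_2\bar a\,\tilde v,\\
y_h&=(b-hl_2b-hj_2)\,u+(\bar b-hl_2\bar b+hj_2)\,v
      +h\lambda_1b\,\tilde u+h\lambda_2\bar b\,\tilde v .
\end{align*}
By Lemma~\ref{lem:cost}(b) and the data processing inequality,
$V(x,x_h)\le hC_1+O(h^2)$ and $V(y,y_h)\le hC_2+O(h^2)$.

Let $M_h$ and $m_h$ be the ratios, $y_h$ over $x_h$, of the coefficients of $u$
and of $v$. Then
\[
\tfrac12\log(M_h/m_h)=\eps-hJ+O(h^2).
\]
The ratios for $\tilde u$ and $\tilde v$ are $b/a=M_h+O(h)$ and
$\bar b/\bar a=m_h+O(h)$; this is why the two clocks run at different speeds.
Change the last two coefficients of $y_h$ by $O(h^2)$ so that these ratios
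become exactly $M_h$ and $m_h$, and normalize. The resulting point
$y_h'\in\Delta$ satisfies
\[
\rho(x_h,y_h')\le\eps-hJ+O(h^2),\qquad V(y_h,y_h')\le\varpi(O(h^2))=o(h).
\]
Evaluating~\eqref{eq:double} at $(x_h,y_h')$ and using minimality, we obtain
\[
\max\{C_1,C_2\}\ge c(\eps)J\quad\text{for every control.}
\]

The set of points of $\mathbb R^2$ that dominate
$(C_1-c(\eps)J,\,C_2-c(\eps)J)$ for some control is convex, and it misses the
open negative quadrant. A separating line gives $t_1,t_2\ge0$ with $t_1+t_2=1$
such that $t_1C_1+t_2C_2\ge c(\eps)J$ for every control. Given any
$0<\tau<c(\eps)/S(\eps)$, we can choose $\nu_1,\nu_2\in(0,\infty)$ with harmonic
mean $\tau S(\eps)$ and $1/\nu_i\ge2t_i/c(\eps)$. Since $C_i\ge0$,
inequality~\eqref{eq:dual} holds.

Now recall that $c>c_*$. If $\delta\ge\sigma(-\eps)$ we may take $\tau>2\delta$.
Otherwise we may take $\delta<\tau<\sigma(-\eps)$. Either choice contradicts
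Lemma~\ref{lem:scalar}.
\end{proof}

\subsection{Switching times}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta>0$. Apply Proposition~\ref{prop:meet} to all pairs in a sufficiently
fine finite net of interior points, and use Lemma~\ref{lem:cost}(a) to reach the
net. This gives a $T$ such that, for large $N$ and all $x,y\in\Delta_N$, there
are $z\in\Delta_N$ and $k,k'\le TN$ with
\[
P^k(x,z),\ P^{k'}(y,z)\ \ge\ \beta:=e^{-N(\Lambda+\err+3\eta)}.
\]

It remains to synchronize the two clocks. Since $P(x,x)=F(x)\cdot x\ge\kappa$, we
can write $P=\kappa I+(1-\kappa)\tilde P$ with $\tilde P$ stochastic. Each power
of $P$ is an average of powers of $\tilde P$ of no higher degree, so
$\tilde P^l(x,z),\tilde P^{l'}(y,z)\ge\beta$ for some $l,l'\le TN$. Let $(b_j)$
be the binomial distribution with parameters $N^3$ and $1-\kappa$. Both
$P^{N^3}(x,\cdot)$ and $P^{N^3}(y,\cdot)$ dominate
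\[
\beta\sum_{j\ge0}\min\{b_{j+l},b_{j+l'}\}\,\tilde P^j(z,\cdot).
\]
The shifts $l,l'$ are $O(N)$ and the standard deviation of $(b_j)$ is of order
$N^{3/2}$, so this measure has mass at least $\beta/2$ for large $N$. Thus
$P^{N^3}$ contracts total variation by the factor $1-\beta/2$, and
$\tm=O(N^3/\beta)$. This proves~\eqref{eq:main}.

The reference model is a birth--death chain in $i=Nx_1$, with
\[
\frac{\pi(i+1)}{\pi(i)}=\frac{F_1(i/N)}{F_2((i+1)/N)}\cdot\frac{N-i}{i+1}.
\]
Hence $\pi(i)=e^{-NU(i/N)+o(N)}$ uniformly in $i$, where
$U'(x)=\logit x-\gamma(\logit x)$ and $\min U=0$. The function $U$ is symmetric
about $1/2$, and $U(1/2)=\Lambda$. On $[1/2,1]$ it decreases up to
$x_+=\sigma(\eps_*)$ and then increases; in Case 1 read $x_+=1/2$.

The set $\{i>N/2\}$ has mass $1/2-o(1)$ in Case 2, and the stationary flow out
of it is at most $e^{-N\Lambda+o(N)}$. For a set of mass at most $1/2$, the
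bottleneck bound states that $\tm$ is at least a quarter of the ratio of mass to
flow~\cite[Section 7.2]{LPW}. So $\tm\ge e^{N\Lambda-o(N)}$, which is trivially
true in Case 1 as well.

For the matching upper bound, fix $i_0=\lfloor N/2\rfloor$. For $i>i_0$ the mean
passage time from $i$ to $i-1$ is $\sum_{j\ge i}\pi(j)/(\pi(i)P(i,i-1))$, which
is at most $e^{N\Lambda+o(N)}$ by the shape of $U$. The same bound holds from
$i<i_0$ to $i+1$. So $i_0$ is hit in mean time at most $e^{N\Lambda+o(N)}$ from
every state. The chain is monotone, because
$P(i,i+1)+P(i+1,i)\le F_1(i/N)+F_2((i+1)/N)\le1$. Couple copies from $0$ and $N$
in an order-preserving way that also commutes with the reflection
$i\mapsto N-i$, as follows. Let the lower copy be the mirror image of the upper
one until they are at distance at most $1$; this takes mean time at most
$e^{N\Lambda+o(N)}$. At that moment both are adjacent to $N/2$, and their
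one-step laws overlap in mass at least $\mu/3$, as each is at $i_0$ after one
step with at least this probability. A monotone coupling therefore merges them in
the next step with probability bounded below.

To conclude without iterating this coupling, we use it to bound the spectral gap.
A monotone birth--death chain has nonnegative eigenvalues and an increasing
second eigenfunction, which here is odd under the reflection. Restricted to
$\{i>N/2\}$, this eigenfunction is positive and subinvariant for the chain killed
on leaving that set, in the sense that $\lambda\varphi\le P_{\rm kill}\varphi$.
So $1/(1-\lambda)$ is at most the largest mean exit time from the set, that is,
at most $e^{N\Lambda+o(N)}$. Since $\tm\le1+\log(4/\min\pi)/(1-\lambda)$
\cite[Section 12.2]{LPW} and $\min\pi\ge e^{-O(N)}$, we get
$\tm\le e^{N\Lambda+o(N)}$.

The statements about $\Lambda$ and $\err$ are checked in
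Appendix~\ref{app:error}.
\end{proof}

\subsection{Wright--Fisher dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:wf}]
Call $\KL(z|F(x))$ the cost of a step from $x$ to $z$. It is continuous on
$\Delta^2$, and the multinomial law satisfies
$(N+1)^{-n}\le P(x,z)\,e^{N\KL(z|F(x))}\le1$.

Suppose that $\rho(x,y)\le\eps_k$, and write $\gamma=\gamma(\eps_k)$. We claim
that $x$ and $y$ can step to points at distance at most $\eps_{k+1}$, each at
cost at most $\kl(\sigma(\eps_{k+1})|\sigma(\gamma))$. If $\eps_{k+1}\ge\gamma$,
use $F(x)$ and $F(y)$. Otherwise Lemma~\ref{lem:chord} writes $F(x)$ and $F(y)$
as mixtures of the same two laws, with weights $\sigma(\zeta-\gamma)$ and
$\sigma(\zeta+\gamma)$. Move these two logits toward each other by $r_1,r_2\ge0$,
where $r_1+r_2=2(\gamma-\eps_{k+1})$. The costs are at most
$I(\zeta-\gamma,r_1)$ and $I(-\zeta-\gamma,r_2)$, where
\[
I(\xi,r)=\kl(\sigma(\xi+r)|\sigma(\xi))=\int_0^r tS(\xi+t)\,dt .
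\]
Choose $r_1$ so that these two numbers are equal. Marginals of log-concave
functions are log-concave by Pr\'ekopa's theorem~\cite{Prekopa}, so $I$ is
jointly log-concave. The common value is therefore at most
$I(-\gamma,\gamma-\eps_{k+1})$, which proves the claim.

By~\eqref{eq:modulus}, a bounded number of steps of zero cost brings any two
states within any prescribed distance greater than $\eps_*$. Following a nearly
optimal sequence $(\eps_k)$ then gives two paths with a common endpoint, each of
cost at most $\Lambda_{\rm WF}+\eta$, and of a common length $m$ independent of
the starting points. After rounding to the lattice, we see that any two rows of
$P^m$ overlap in mass at least $e^{-N(\Lambda_{\rm WF}+2\eta)}$. This gives the
upper bound.

In the reference model, identify the state with $x_1$ and put
$x_+=\sigma(\eps_*)$. For small $r$, every path from $[x_+-r,x_++r]$ to
$[0,\frac12+r]$ costs at least $\Lambda_{\rm WF}-\eta$: stop it at its first
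entrance and move its endpoints to $x_+$ and $\frac12$. Orbits of $F$ converge to
$x_+$ uniformly on the compact set $\{x\ge\frac12+r:|x-x_+|\ge r\}$. So for some
$m$, every path that spends $m$ consecutive steps in this set costs more than
$\Lambda_{\rm WF}$. A passage from near $x_+$ to $[0,\frac12]$ thus contains a
stretch of at most $m+1$ steps with cost at least $\Lambda_{\rm WF}-\eta$. Such a
stretch begins at a given time with probability at most
$N^{O(1)}e^{-N(\Lambda_{\rm WF}-\eta)}$. Since $\pi([0,\frac12])\ge\frac12$, it
follows that $\tm\ge e^{N(\Lambda_{\rm WF}-2\eta)}$ for large $N$.
\end{proof}

\section{Discussion}

The bifurcation point and the barrier of the symmetric two-strategy model give
bounds for all positive games, whatever their dimension or phase portrait. We
close with two remarks on scope.

\begin{enumerate}
\item For the Moran process we have not proved that the reference model has the
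largest exponent when $\err>0$. We expect that $\err$ can be removed
from~\eqref{eq:main}. It is already negligible under weak selection:
$\err=O(w\Lambda)$ as $w\to0$, uniformly in $\mu$ (Appendix~\ref{app:error}). At
the other extreme, $\Lambda\to\log2$ as $w\to\infty$ and $\mu\to0$. The supremum
of the exponent over all positive models therefore lies between $\log2$ and
$\log4$, and we conjecture that it is $\log 2$.

\item The limiting bounds are uniform over $\G(w,\mu)$, but the rate of
convergence in $N$ may depend on the model. At $\mu=\mu_c$,
Theorem~\ref{thm:main} shows that mixing is subexponential, but it does not
identify the order.
\end{enumerate}

\appendix
\section{Details of the estimates}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

\paragraph{Step 1: eliminating the controls.}
Define
\begin{gather*}
g_1=\log\big(ae^{-\nu_1/a}+\bar ae^{\nu_1/\bar a}\big),\qquad
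g_2=\log\big(\bar be^{-\nu_2/\bar b}+be^{\nu_2/b}\big),\\
K_1=\frac{\nu_1b}{\nu_2a},\qquad K_2=\frac{\nu_2\bar a}{\nu_1\bar b},\qquad
\phi_K(r)=(1+K)\log\frac{1+Ke^r}{1+K}-Kr .
\end{gather*}
Then $K_1K_2=e^{2\eps}$, and $g_1,g_2>0$ by Jensen's inequality. The function
$\phi_K$ is strictly increasing on $[0,\infty)$, with $\phi_K(0)=0$.
Optimizing~\eqref{eq:dual} over $E_1,E_2$ by the Gibbs variational formula gives,
for all $\lambda_1,\lambda_2>0$,
\begin{equation}\label{eq:births}
\frac{l_1}{\nu_1}\big[\kl(B_1|p)-g_1\big]
+\frac{l_2}{\nu_2}\big[\kl(B_2|q)-g_2\big]\ge0 .
\end{equation}
Put $\psi(z)=z-1+e^{-z}$. Whenever $\logit B-\logit p=z-z'$, we have
\begin{equation}\label{eq:klbound}
\kl(B|p)=Bz+\bar Bz'+\log(Be^{-z}+\bar Be^{-z'})\le B\psi(z)+\bar B\psi(z').
\end{equation}

Let $r_1,r_2\ge0$ have sum $2\delta$, and set
$z_i=\log((1+K_ie^{r_i})/(1+K_i))$, so that
$\psi(z_i)+K_i\psi(z_i-r_i)=\phi_{K_i}(r_i)$. Choose $\lambda_1/\lambda_2$ so
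that $\logit B_1-\logit p=z_1-(z_2-r_2)$. Since
$\logit B_2-\logit B_1=2\eps$, \eqref{eq:gaps} gives
$\logit B_2-\logit q=(z_1-r_1)-z_2$. Inserting~\eqref{eq:klbound}
into~\eqref{eq:births} yields
\[
\frac{\lambda_1a}{\nu_1}\big[\phi_{K_1}(r_1)-g_1-K_1g_2\big]
+\frac{\lambda_2\bar b}{\nu_2}\big[\phi_{K_2}(r_2)-g_2-K_2g_1\big]\ge0 .
\]
So for each $r_1\in[0,2\delta]$ at least one bracket is nonnegative. The first is
negative at $r_1=0$, and the second is negative at $r_1=2\delta$. Hence
$\delta>0$, and by connectedness there are $r_1,r_2>0$ with $r_1+r_2=2\delta$ and
\begin{equation}\label{eq:both}
\phi_{K_1}(r_1)\ge g_1+K_1g_2,\qquad\phi_{K_2}(r_2)\ge g_2+K_2g_1 .
\end{equation}

\paragraph{Step 2: integral formulas.}
Put $s=\nu_1/(a\bar a)$, $t=\nu_2/(b\bar b)$ and $\chi(z)=z/(e^z-1)$.
Differentiating in $s$, $t$ and $r$ respectively, one finds
\begin{equation}\label{eq:int}
g_1=\int_0^1\frac{a\bar as^2\,z\,dz}{\chi(zs)+\bar azs},\quad
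g_2=\int_0^1\frac{b\bar bt^2\,z\,dz}{\chi(zt)+bzt},\quad
\phi_K(r)=\int_0^1\frac{Kr^2\,z\,dz}{(1+K)\chi(zr)+Kzr}.
\end{equation}
Denote the first two denominators by $D_1$ and $D_2$. The function $\chi$ is
decreasing, $\chi(z)+z=\chi(-z)$ is increasing, $\chi(0)=1$, $\chi'(0)=-1/2$,
and
\[
0\le\chi''(z)=\frac{(z/2)\coth(z/2)-1}{2\sinh^2(z/2)}\le\frac16 .
\]
In particular $\chi(z)\ge1-z/2$.

Write $S=S(\eps)\le1/4$, $a=\sigma(\zeta-\eps)$, $b=\sigma(\zeta+\eps)$,
$\nu_1=\tau Se^{\beta}\cosh\beta$ and $\nu_2=\tau Se^{-\beta}\cosh\beta$. Let
$\omega=\sqrt{a\bar ab\bar b}/S$. Direct computation gives
\begin{equation}\label{eq:omega}
\omega=\Big(\sqrt{a\bar b}+\sqrt{\bar ab}\Big)^2
=\frac1{1+2S(\cosh\zeta-1)}\le1,\qquad
\omega\sqrt{st}=\tau\cosh\beta .
\end{equation}

\paragraph{Step 3: the bound $\tau\le2\delta$.}
The substitution $(a,b,\nu_1,\nu_2)\mapsto(\bar b,\bar a,\nu_2,\nu_1)$ exchanges
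$s$ with $t$ and exchanges the two inequalities~\eqref{eq:both}. So we may assume
that $s\ge t$. By~\eqref{eq:omega}, both $\omega s$ and $\sqrt{\omega st}$ are at
least $\tau$. If $t>\omega s$, decrease $\nu_2$ until $t=\omega s$. This
preserves~\eqref{eq:dual}, so Step 1 applies to the new weights. In either case
$R=\sqrt{\omega st}$ now satisfies $t\le R\le s$, and $R$ is at least the
original value of $\tau$.

Write $K=K_1=\bar as/(\bar bt)$. By the two monotonicity properties of $\chi$,
\[
D_1+KD_2=\chi(zs)+K\big(\chi(zt)+zt\big)\le(1+K)\chi(zR)+KzR .
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:omega},
\[
\frac{a\bar as^2}{D_1}+\frac{Kb\bar bt^2}{D_2}
\ge\frac{\big(s\sqrt{a\bar a}+Kt\sqrt{b\bar b}\big)^2}{D_1+KD_2}
=\frac{KR^2}{D_1+KD_2}.
\]
Integrating against $z\,dz$ gives $g_1+Kg_2\ge\phi_K(R)$. By~\eqref{eq:both},
$R\le r_1\le2\delta$, as required.

\paragraph{Step 4: the bound $\tau\le\delta$.}
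Return to the original weights, and suppose that $\tau\le\sigma(-\eps)\le1/2$.
In the formula $\phi_K(r)=\int_0^rK(e^z-1)/(1+Ke^z)\,dz$ the integrand is
log-concave in $(\log K,z)$. By Pr\'ekopa's theorem, $\phi_K(r)$ is log-concave
in $(\log K,r)$. With~\eqref{eq:both} and Cauchy--Schwarz this gives
\[
\phi_{e^\eps}(\delta)^2\ge(g_1+K_1g_2)(g_2+K_2g_1)\ge(1+e^\eps)^2g_1g_2 .
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\sqrt{g_1g_2}\ \ge\ \frac{\phi_{e^\eps}(\tau)}{1+e^\eps}
=\int_0^1\frac{S\tau^2\,z\,dz}{D_0},\qquad
D_0:=\chi(z\tau)+\sigma(\eps)z\tau\ge1 .
\end{equation}
Put $\Omega=\cosh^2\beta/\omega$. By~\eqref{eq:int}, \eqref{eq:omega},
Cauchy--Schwarz and the arithmetic--geometric mean inequality,
\[
\sqrt{g_1g_2}\ge\int_0^1\frac{\Omega S\tau^2\,z\,dz}{(D_1+D_2)/2}.
\]
We show that $(D_1+D_2)/2\le\Omega D_0$.

First, $\chi(y)+\chi(y')\le2\chi(m)$ whenever $y,y'>0$, $yy'\ge m^2$ and
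$0<m\le1/2$. Indeed, on $(0,3/2]$ we have
$\chi'(y)+y\chi''(y)\le-1/2+y/3\le0$, so there $\chi$ is a decreasing concave
function of $\log y$. If instead one argument exceeds $3/2$, the sum is at most
$1+\chi(3/2)<3/2\le2\chi(m)$. As $st\ge\tau^2$, we conclude that
$\chi(zs)+\chi(zt)\le2\chi(z\tau)$.

Second, let $\Theta=\cosh^2\beta\cosh\zeta-1\ge0$. By~\eqref{eq:omega},
$\Omega\ge1+2S\Theta$. Also $\cosh(\beta-\zeta)\le2\cosh\beta\cosh\zeta-1$.
Using $\tau\sigma(\eps)\le S$, we obtain
\[
\frac{\bar as+bt}2
=\tau S\big[\cosh^2\beta+e^\eps\cosh\beta\cosh(\beta-\zeta)\big]
\le\tau\sigma(\eps)(1+2\Theta)\le\tau\sigma(\eps)+\Omega-1 .
\]
Together these give $(D_1+D_2)/2\le D_0+\Omega-1\le\Omega D_0$, which
proves~\eqref{eq:goal}. \qed

\subsection{Size of the error term}\label{app:error}

Let $\eps>0$ and $z=\tanh(\eps/2)$, and put $\eps'=\eps+2\artanh(\alpha z)$.
Then~\eqref{eq:gamma} says that $\tanh(\gamma/2)=(1-2\mu)\tanh(\eps'/2)$, and we
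have $\eps\le\eps'\le\eps+\min\{\eps,wz\}$. Hence $\delta\le\min\{\eps,w\}$. This
gives $\Lambda\le\int_0^\infty\eps S(\eps)\,d\eps=\log2$. It also gives
$\err\le w^2$, because the set $\{\sigma(-\eps)\le w\}$ has $S(\eps)\,d\eps$
measure at most $w$. Clearly $\err\le\Lambda$.

We next show that~\eqref{eq:range} implies $\gamma(\eps)-\eps<\sigma(-\eps)$,
and so $\err=0$. Suppose first that $\mu\ge1/7$, and put $y=e^\eps\ge1$. Since
$\eps'\le2\eps$, we have $e^\gamma\le(6y^2+1)/(y^2+6)$. Thus
\[
\gamma-\eps\le\frac{6y^2+1}{y^3+6y}-1<\frac1{1+y}.
\]
The last inequality is equivalent to $y(y^3-4y^2+10)+y-1>0$, which holds because
$y^3-4y^2\ge-256/27$.

Suppose next that $\mu\ge w(e^w-1)/4$, and put $x=\sigma(-\eps)=(1-z)/2$. With
$z'=\tanh(\eps'/2)\ge z$,
\[
e^{\gamma-\eps'}\le\frac{1-z'}{1-(1-2\mu)z'}\le\frac1{1+\mu z/x}.
\]
By concavity of the logarithm, $\gamma-\eps\le z[w-\log(1+\mu/x)]$. The bracket
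is at most $x$. This is clear if $x\ge w$, and otherwise it follows from
$x(e^{w-x}-1)\le x(w-x)(e^w-1)/w\le\mu$. So $\gamma-\eps\le zx<x$.

Finally, if $w\to0$ and~\eqref{eq:range} fails, then $\mu=O(w^2)$ and
$\gamma(\eps)-\eps=w\tanh(\eps/2)+O(w^2)$ on $[0,1]$. So $\Lambda$ is at least a
constant multiple of $w$, and $\err\le w^2=O(w\Lambda)$.

\subsection{The upper bound for the reference model}\label{app:ref}

We correct one point in the last part of the proof of Theorem~\ref{thm:main}.
Monotonicity of a birth--death chain does not by itself make its eigenvalues
nonnegative, as was stated there. What the spectral bound needs is only that the
eigenvalues stay away from $-1$, and they are at least $2\mu-1$ because
$P(i,i)\ge\mu$. The following direct argument gives the same upper bound. It
replaces the coupling and spectral paragraphs of that proof, and no theorem is
affected.

In the reference model write $x=x_1$ and $p=F_1(x)$. Apply
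Lemma~\ref{lem:cost}(b) at an interior point with $p\neq x$. The choice
$B=F(x)$, $E=x$ moves with the drift at zero cost to first order. The choice
$B=x$, $E=F(x)$ moves against the drift at speed $|p-x|$, with cost rate
\[
\kl(x|p)+\kl(p|x)=|p-x|\,|\logit p-\logit x|=|p-x|\,|U'(x)| .
\]
Concatenate these moves, using Lemma~\ref{lem:cost}(a) near the endpoints and
near the finitely many equilibria. For every $x\in[0,1]$, $V(x,1/2)$ is then at
most the total increase of $U$ along the segment from $x$ to $1/2$, which is at
most $\Lambda$. So the conclusion of Proposition~\ref{prop:meet} holds with
$z=1/2$ and with $\Lambda$ in place of $\Lambda+\err$. The first two paragraphs
of the proof of Theorem~\ref{thm:main} now give $\tm\le e^{N\Lambda+o(N)}$.

\end{document}
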